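# Outlier-robust Mean Estimation without Tight Moment Certificates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sum-of-squares estimators attain the optimal error for robust mean estimation at every corruption rate $\varepsilon<\frac12$, provided the moments of the distribution have a tight certificate. If the available certificate is loose, their error guarantee is loose by the corresponding factor.

We show that a loose spectral certificate can be paid for in running time instead. Suppose the $k$-th moments are at most $1$, and polynomials of degree $k/2$ obey a variance bound with an arbitrary constant $B$. We attain the optimal error $O(\varepsilon^{1-1/k}(1-2\varepsilon)^{-1/k})$, which does not depend on $B$, in time $\exp(\mathrm{poly}(B,\log d))$ times a polynomial in the sample size. The method extends beyond the breakdown point to list decoding.

The key ingredient is a general optimization result: every local maximum of a bounded form on the sphere that has few flat directions can be found in quasi-polynomial time. As a consequence, arbitrary forms of constant even degree admit a quasi-polynomial approximation scheme, with additive error relative to the spectral norm of their symmetric flattening.

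## 1 Introduction

In robust mean estimation we receive samples from a distribution on $\mathbb R^d$, some of which have been altered, and must estimate its mean. We work in the strong contamination model.

**Definition 1.1** ($\varepsilon$-corruption). Points $z_1,\dots,z_n$ are an $\varepsilon$-corruption of samples $x_1^*,\dots,x_n^*$ if $z_i=x_i^*$ for all but at most $\varepsilon n$ indices. The altered points may depend arbitrarily on the samples.

The mean is not identifiable at the breakdown point $\varepsilon=\frac12$. We write $\delta=1-2\varepsilon$. If the $k$-th moments are at most $\sigma^k$ in every direction, the best possible error is of order $\sigma\varepsilon^{1-1/k}\delta^{-1/k}$.

The Sum-of-Squares (SoS) method attains this rate for small $\varepsilon$ [KSS18, HL18]. Chen, Sridharan and Steurer [CSS24] showed that it does so for all $\varepsilon<\frac12$, by an identifiability proof based on the overlap of two distributions. In these results $\sigma^k$ is not the true moment bound but the bound that has an SoS proof.

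Such proofs are known for Poincaré [KSS18], subgaussian [DHPT24] and log-concave [Sto26] distributions. In general, certifying moments to within a constant factor is hard under the small-set expansion hypothesis [BBH+12, HL19]. Without a certificate, the known polynomial-time guarantees for $k=4$ are $O(\sigma\sqrt\varepsilon)$ and $O(\sigma\varepsilon^{3/4}d^{1/8})$ [HT26]. This suggests a question.

> *Can the error depend on the true moments alone, over the whole range of corruption, when only a much weaker bound is certified?*

We show that it can, when the weak bound is a spectral one. Our algorithm does not tighten the certificate. It uses the certificate to control the curvature of the moment landscape, and then finds the worst direction explicitly.

### 1.1 Our Results

Throughout, $k\ge4$ is a fixed even integer. All hidden constants, including those in exponents, depend only on $k$.

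#### 1.1.1 Bounded Moment Distributions

The Wick polynomials $\Phi_j(x)$ of $X\sim\mathcal D$ are the symmetric tensors defined by the formal identity
$$e^{\langle a,x\rangle}/\,\mathbb E e^{\langle a,X\rangle}=\sum_j\langle\Phi_j(x),a^{\otimes j}\rangle .$$
If $\mathcal D$ has mean $\mu^*$ and covariance $\Sigma^*$, then $\Phi_1=x-\mu^*$ and $\Phi_2=\frac12((x-\mu^*)(x-\mu^*)^T-\Sigma^*)$.

**Definition 1.2.** For $B\ge1$, the distribution $\mathcal D$ is *$(k,\sigma,B)$-bounded* if

1. $\mathbb E\langle X-\mu^*,u\rangle^k\le\sigma^k$ for all unit vectors $u$, and
2. $\mathbb E\langle A,\Phi_j(X)\rangle^2\le(B\sigma^2)^j\|A\|^2$ for all symmetric $j$-tensors $A$ and $1\le j\le k/2$.

For $k=4$, the second condition says that centered quadratic forms have variance at most $4B^2\sigma^4\|A\|^2$. For every $k$, it follows from a Poincaré inequality with constant $B\sigma^2$ that is assumed only for polynomials of degree at most $k/2$ (Appendix B). No moments beyond the $k$-th need exist.

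**Theorem 1.3.** *Let $\mathcal D$ be $(k,\sigma,B)$-bounded, let $\varepsilon\in(0,\frac12)$, and let $n\ge Cd^k(\varepsilon\delta)^{-k-2}$. There is an algorithm that takes $\varepsilon,\sigma,B$ and an $\varepsilon$-corruption of $n$ samples from $\mathcal D$, runs in time $n^{O(1)}\exp((2B\log d)^{O(1)})$, and with probability $0.99$ returns $\hat\mu,\hat\Sigma$ with*
$$\|\hat\mu-\mu^*\|=O\Big(\frac{\sigma\,\varepsilon^{1-1/k}}{(1-2\varepsilon)^{1/k}}\Big),\qquad \|\hat\Sigma-\Sigma^*\|_{\rm op}=O\big(\sigma^2\varepsilon^{1-2/k}\big).$$

For $k=4$, taking $A=uu^T$ in Definition 1.2 gives an SoS certificate. With this certificate the estimator of [CSS24] has error $O(\sqrt B\,\sigma\varepsilon^{3/4}\delta^{-1/4})$, which for small $\varepsilon$ improves on $\sigma\sqrt\varepsilon$ only when $B\ll\varepsilon^{-1/2}$. Theorem 1.3 removes $B$ from the error. It runs in quasi-polynomial time for $B=\mathrm{polylog}(d)$, and in time $n^{O(1)}\exp(d^{o(1)})$ for $B=d^{o(1)}$. The error for the mean is optimal for every $\varepsilon$.

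**Lemma 1.4** (Lower bound, [CSS24]). *For every $\varepsilon\in(0,\frac12)$ there are two $(k,1,O(1))$-bounded distributions on $\mathbb R$ at statistical distance $2\varepsilon$ whose means differ by $(2\varepsilon)^{1-1/k}\delta^{-1/k}$.*

We do not settle the question of Hopkins and Li [HL19], which asks for error $o(\sqrt\varepsilon)$ in polynomial time under the first condition of Definition 1.2 alone. That condition implies the second with $B=O(d)$, but for such $B$ our running time is exponential.

#### 1.1.2 Beyond the Breakdown Point

**Theorem 1.5.** *Let $\mathcal D$ be $(k,\sigma,B)$-bounded, $\alpha\in(0,\frac12]$ and $n\ge Cd^k/\alpha$. Suppose $\alpha n$ of the $n$ input points are independent samples from $\mathcal D$ and the others are arbitrary. In time $n^{O(1)}\exp((B\log d/\alpha)^{O(1)})$ we can output $O(1/\alpha)$ vectors such that, with probability $0.99$, one of them is within $O(\sigma\alpha^{-1/k})$ of $\mu^*$.*

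#### 1.1.3 Maximizing Forms on the Sphere

Both theorems rest on a worst-case optimization result. View a symmetric tensor $T$ of order $2t$ as an operator on $(\mathbb R^d)^{\otimes t}$, and write $T(x)=\langle T,x^{\otimes2t}\rangle$. With maxima taken over unit vectors, define
$$\|T\|_{\rm inj}=\max_x|T(x)|\ \le\ \|T\|_{\rm half}=\max_{x_1,\dots,x_t}\|T(x_1\otimes\cdots\otimes x_t)\|\ \le\ \|T\|_{\rm op}.$$
In this subsection $t\ge2$ is fixed, and hidden constants depend on $t$.

**Theorem 1.6.** *Given a symmetric $2t$-tensor $T$, a bound $\Lambda\ge\|T\|_{\rm half}$ and $\eta\in(0,1)$, we can find in time $\exp((2\log d/\eta)^{O(1)})$, with probability $0.99$, a unit vector $x$ with $|T(x)|\ge\|T\|_{\rm inj}-\eta\Lambda$.*

Earlier approximation schemes have error $\eta$ times the Frobenius norm of $T$ [FKKV05], which can be polynomially larger, or assume nonnegative coefficients [BKS14]. The latter result allows any matrix representation of the form, so it is incomparable with ours. For quartics, $\|T\|_{\rm half}$ is up to a constant the largest Frobenius norm of the Hessian on the sphere. To our knowledge, no approximation scheme was known at this scale, or at the larger scale $\|T\|_{\rm op}$.

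Theorem 1.6 follows from a statement about local maxima. Let $M$ be a self-adjoint operator on $(\mathbb R^d)^{\otimes t}$ whose range consists of symmetric tensors, and let $f(x)=\langle x^{\otimes t},Mx^{\otimes t}\rangle$. For a unit vector $v$, define $M^{i,j}:(v^\perp)^{\otimes j}\to(v^\perp)^{\otimes i}$ by
$$\langle y,M^{i,j}y'\rangle=\langle y\otimes v^{\otimes(t-i)},\,M(y'\otimes v^{\otimes(t-j)})\rangle .$$
Set $\lambda=f(v)$, $h=\lambda I-tM^{1,1}$ and $\Delta=(t-1)M^{2,0}$. Both $h$ and $\Delta$ are symmetric matrices on $v^\perp$. For unit $u\perp v$,
$$f(v\cos\theta+u\sin\theta)=\lambda+2t\theta\langle M^{1,0},u\rangle-t\theta^2\langle u,(h-\Delta)u\rangle+O(\theta^3).\tag{1.1}$$
The matrix $h+\Delta$ plays the same role for imaginary perturbations of $v$.

**Definition 1.7** (Stable point). For $\gamma\in(0,1]$, the vector $v$ is *$(r,\gamma)$-stable* if $M^{1,0}=0$ and $h\pm\Delta\succeq\gamma P$ for some orthogonal projector $P$ on $v^\perp$ whose kernel has dimension at most $r$.

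**Theorem 1.8.** *Given $M$ with $\|M\|_{\rm op}\le1$ and $r,\gamma,\zeta$, we can output a list of unit vectors in time $\exp((r+1/\gamma+1/\zeta+\log d)^{O(1)})$. Each $(r,\gamma)$-stable point is, with probability $0.99$, within distance $\zeta$ of the list.*

The point need not be a global maximum, and the SoS relaxation of $f$ need not be tight. For comparison, the algorithm of [BKS17] for arbitrary rank-one solutions takes time $\exp(\tilde O(\sqrt d))$. Superpolynomially many stable maxima really occur, even for distributions in our class.

**Lemma 1.9.** *For $d$ a power of $4$, there is an isotropic $(4,5^{1/4},1)$-bounded distribution on $\mathbb R^d$ whose fourth moment is maximized by $d^{\Omega(\log d)}$ unit vectors at pairwise distance at least $1$.*

### 1.2 Technical Overview

By the overlap argument of [CSS24], it suffices to find a large reweighting of the data whose $k$-th moments are truly bounded. This is a convex problem in the weights. Its separation oracle must find a direction of large moment. The second condition of Definition 1.2 can be imposed on the weights spectrally, and it bounds the flattenings of their cumulant tensors. So the oracle reduces to Theorem 1.6. A bounded flattening also forces the Hessian of the form to have bounded Frobenius norm. Hence the global maximum has few flat directions, and Theorem 1.8 applies.

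To prove Theorem 1.8, we lift $M$ to a matrix $H$ on symmetric tensors of polylogarithmic order $m$, as in the hierarchy of [DPS04]. The top eigenvalue of $H$ may have nothing to do with $v$, and we never use it. We look only at tensors that agree with $v^{\otimes m}$ in most factors. There $H$ is close to a quadratic operator, as in Bogoliubov's theory of Bose gases [Bog47, LNSS15]. Stability implies that every factor in a curved direction lowers the value of $H$ by a constant. So few eigenvectors in this region have a nearly maximal value.

We turn this scarcity into an algorithm by a growth argument. Starting from $v^{\otimes m}$, repeatedly insert a factor in every possible direction, and then filter by the value of $H$. The number of surviving states cannot keep doubling. When it fails to double, we get a tensor $z$ and a spectral projector $\Pi$ of $H$ that accepts $z\otimes v$, but accepts $z\otimes e_i$ with bounded total weight over all $i$. A random contraction of $\Pi$, in the spirit of [MSS16], then reveals $v$. The idea of reading a state off a test that accepts little else appears in quantum state restoration [FGH+10].

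Flat directions are the main obstacle, because filtering could drift along them and leave the region. We avoid this by filtering near the edge of the local spectrum, where polynomials of square-root degree suffice. Chebyshev filters are used similarly in proofs of area laws [AKLV13].

### 1.3 Notation

We write $\|\cdot\|$ for the Euclidean or Frobenius norm and $\|\cdot\|_{\rm op}$ for the spectral norm. Logarithms are to base $2$, and $d\ge2$. The space of symmetric $m$-tensors is $\mathcal S_m$, and $\mathrm{Sym}$ is the projection onto it. We write $(m)_t=m(m-1)\cdots(m-t+1)$. The spectral projector of $K$ for eigenvalues at most $E$ is $\mathbf 1[K\le E]$. Averages over an index set $G$, or with respect to normalized weights $w$, are $\mathbb E_G$ and $\mathbb E_w$. We count arithmetic operations, and treat eigendecomposition and convex quadratic programming as polynomial-time primitives.

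### 1.4 Organization

Sections 2.1 to 2.3 prove Theorem 1.8, and Section 2.4 deduces Theorem 1.6. Section 2.5 proves Theorem 1.3, and Section 2.6 gives the application to list decoding. Appendix A contains the lower bounds, Appendix B some useful facts, and Appendix C the deferred proofs.

## 2 Robust Mean Estimation via Stable Maxima

In Sections 2.1 to 2.3, fix $M$ with $\|M\|_{\rm op}\le1$ and an $(r,\gamma)$-stable point $v$. Define the operator
$$H=\frac mt\,\mathrm{Sym}\,\big(M\otimes I^{\otimes(m-t)}\big)\quad\text{on }\mathcal S_m .$$
The algorithm uses only $H$. All other objects in Sections 2.1 and 2.2 belong to the analysis.

### 2.1 The spectrum near a stable point

Choose an orthonormal basis $e_0=v,e_1,\dots,e_{d-1}$ in which $P$ is diagonal. The space $\mathcal S_m$ has an orthonormal basis indexed by tuples $(n_0,\dots,n_{d-1})$ of sum $m$, where $n_i$ counts the factors $e_i$. Let $a_i^\dagger$ increase $n_i$ by one and multiply by $\sqrt{n_i+1}$, and let $a_i$ be its adjoint. Then $a_ia_j^\dagger-a_j^\dagger a_i=\mathbf 1[i=j]$, and
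$$\mathrm{Sym}(z\otimes e_i)=\frac{a_i^\dagger z}{\sqrt m}\quad(z\in\mathcal S_{m-1}),\qquad H=\frac{m}{t\,(m)_t}\sum_{\mathbf p,\mathbf q}M_{\mathbf p,\mathbf q}\,a_{\mathbf p}^\dagger a_{\mathbf q}.\tag{2.1}$$
Here $\mathbf p,\mathbf q$ range over $t$-tuples of indices, and $a_{\mathbf q}=a_{q_1}\cdots a_{q_t}$.

Let $\mathcal F_L$ be the space with orthonormal basis $(n_1,\dots,n_{d-1})$, where $N:=\sum_{i\ge1}n_i\le L$. Following [LNSS15], we drop $n_0$. This identifies $\mathcal S_m$ with $\mathcal F_m$, and $\mathcal S_{m-1}$ with $\mathcal F_{m-1}\subset\mathcal F_m$. For $i\ge1$ we write $b_i$ for $a_i$ acting on these coordinates. Let $N_P$ be the sum of the $n_i$ with $Pe_i=e_i$, and let $\Omega$ be the basis vector with $N=0$.

Put $K=\frac{\lambda m}tI-H$, and let $K_L$ be its compression to $\mathcal F_L$. Note that $\langle\Omega,K\Omega\rangle=0$ and $K\mathcal F_n\subseteq\mathcal F_{n+t}$.

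**Lemma 2.1.** *There is a constant $C$ such that for $L\ge1$, $m\ge CL^3$ and $W=C(r+1/\gamma)$,*
$$\frac\gamma2N_P-W\ \preceq\ K_L\ \preceq\ CL .$$

*Proof.* Let $\mathbf B^{i,j}=\sum M^{i,j}_{\mathbf p,\mathbf q}b_{\mathbf p}^\dagger b_{\mathbf q}$. For $y\in\mathcal F_L$ we have $\sum_{|\mathbf q|=j}\|b_{\mathbf q}y\|^2\le L^j\|y\|^2$. Since $\|M^{i,j}\|_{\rm op}\le1$, the compression of $\mathbf B^{i,j}$ to $\mathcal F_L$ has norm at most $L^{(i+j)/2}$.

Group the terms of (2.1) by their numbers of nonzero indices. This gives
$$H=\sum_{i,j=0}^t\frac1t\binom ti\binom tj\mathbf B^{i,j}c_{ij}(N),\qquad c_{ij}(n)=\frac{m}{(m)_t}\sqrt{(m-n)_{t-j}\,(m-n-i+j)_{t-i}} .$$
For $n\le L$ we have $c_{ij}(n)=m^{1-(i+j)/2}(1+O(L/m))$ and $c_{00}(n)=m-tn+O(L^2/m)$. The terms with $i+j=1$ vanish because $M^{1,0}=0$. The terms with $i+j\ge3$ have norm $O(L^{3/2}/\sqrt m)$. So for large $C$, the operator $K_L$ is within norm $1$ of the compression of
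$$K^{(2)}=\sum_{i,j}h_{ij}b_i^\dagger b_j-\frac12\sum_{i,j}\Delta_{ij}(b_i^\dagger b_j^\dagger+b_ib_j).$$
This compression has norm $O(L)$, which proves the upper bound.

For the lower bound, set $Y_\pm=(h-\frac\gamma2P\pm\Delta)^{1/2}$, $S=\frac12(Y_-+Y_+)$ and $D=\frac12(Y_--Y_+)$. Then
$$S^2+D^2=h-\tfrac\gamma2P,\qquad SD+DS=-\Delta .$$
With $c_i=\sum_j(S_{ij}b_j+D_{ij}b_j^\dagger)$, the commutation relations give
$$0\preceq\sum_ic_i^\dagger c_i=K^{(2)}-\frac\gamma2N_P+\|D\|^2 .$$

It remains to bound the Frobenius norm $\|D\|$. By stability and operator monotonicity of the square root, $S\succeq\sqrt{\gamma/2}\,P$. So at most $r$ eigenvalues $s_i$ of $S$ are below $\sqrt{\gamma/2}$. In an eigenbasis of $S$ we have $(s_i+s_j)D_{ij}=-\Delta_{ij}$.

Entries with both eigenvalues below $\sqrt{\gamma/2}$ contribute at most $r\|D\|_{\rm op}^2=O(r)$ to $\|D\|^2$. The other entries contribute at most $2\|\Delta\|^2/\gamma$. Finally, $\|\Delta\|\le(t-1)\|Mv^{\otimes t}\|\le t-1$. ∎

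### 2.2 A projector that isolates the stable point

We regard spectral projectors of $H$ as projectors on $\mathcal S_{m-1}\otimes\mathbb R^d\supseteq\mathcal S_m$.

**Lemma 2.2.** *Let $\beta\in(0,1)$ and $s=r+1/\gamma+1/\beta+\log d$. There is an integer $m=O(s^{45})$, depending only on $s$ and $t$, with the following property. For some projector $\Pi=\mathbf 1[H\ge E]$ and some unit vector $z\in\mathcal S_{m-1}$,*
$$\|(I-\Pi)(z\otimes v)\|\le\beta,\qquad\sum_{i=0}^{d-1}\|\Pi(z\otimes e_i)\|^2\le27 .$$

*Proof.* With $C$ and $W$ as in Lemma 2.1, set
$$\theta=\frac\gamma{4\log d},\quad E_j=W+j\theta,\quad\xi=\frac\beta{20\sqrt d},\quad J=\lceil C_1s^3\rceil,\quad L=\lceil C_2s^6J^3\rceil,\quad m=\lceil C_3L^3\rceil .$$
Here $C_1,C_2,C_3$ are large constants, and $C_2$ does not depend on $C_1$. The spectrum of $K_L$ lies in $[-W,CL]$. Let $\mathcal I=[-W-1,CL+1]$.

**Filters.** For $0\le j\le J$ we need a polynomial $p_j:\mathcal I\to[0,1]$ that is at least $\frac12$ for $x\le E_j$ and at most $\xi$ for $x\ge E_{j+1}$. Substitute $x=-W-1+|\mathcal I|y^2$. Since $E_{J+1}+W+1=O(J)$, the gap between $E_j$ and $E_{j+1}$ becomes a gap of length $\Omega(\theta/\sqrt{LJ})$ in $y$. Fact B.1 therefore gives $p_j$ of degree at most
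$$\ell=O\big(\sqrt{LJ}\,\theta^{-1}\log(1/\xi)\big)=O\big(s^3\sqrt{LJ}\big).$$
A rescaled Chebyshev polynomial of degree $O(\sqrt L\log(1/\xi))\le\ell$ gives $q$ with $|q|\le1$ on $[-W,CL]$ and $|q|\ge1/\xi$ outside $\mathcal I$. For large $C_2$ we have $(J+2)(t\ell+1)\le L$.

Let $G_j=p_j(K_L)$ and $\Pi_j=\mathbf 1[K\le E_j]$. The operator $G_j$ increases $N$ by at most $t\ell$. If $y\in\mathcal F_{L-t\ell}$ and $\deg p\le\ell$, then $p(K)y=p(K_L)y$. Taking $p=q$ shows that the component of $y$ in the eigenspaces of $K$ outside $\mathcal I$ has norm at most $\xi\|y\|$.

Split the spectrum of $K$ into $\mathcal I$ and its complement. For $y\in\mathcal F_{L-2t\ell}$ we obtain
$$\|\Pi_jy\|^2\le4\|G_jy\|^2+\xi^2\|y\|^2,\qquad\|(I-\Pi_{j+1})G_jy\|^2\le2\xi^2\|y\|^2 .\tag{2.2}$$

**Growth.** Let $V_i:\mathcal F_{m-1}\to\mathcal F_m$ be the map $z\mapsto\mathrm{Sym}(z\otimes e_i)$. By (2.1), $V_0=\sqrt{1-N/m}$ and $V_i=b_i^\dagger/\sqrt m$ for $i\ge1$. Hence $\sum_iV_iV_i^T=I$. Define
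$$\nu_0=\Omega\Omega^T,\qquad\omega_j=G_j\nu_jG_j,\qquad\nu_{j+1}=\sum_iV_i\omega_jV_i^T,\qquad\tau_j=\operatorname{tr}\omega_j .$$
By induction, for $j\le J$ we have $0\preceq\nu_j,\omega_j\preceq I$, and the range of $\nu_j$ lies in $\mathcal F_{j(t\ell+1)}\subseteq\mathcal F_{L-2t\ell}$.

We have $K_L+W\succeq0$ and $\langle\Omega,K_L\Omega\rangle=0$. By Markov's inequality, at least half the spectral mass of $\Omega$ lies at or below $E_0=W$. So $\tau_0\ge\frac18$.

Call $j$ *reached* if $\tau_{i+1}>2\tau_i$ for all $i<j$. For $j\ge1$ we have $\operatorname{tr}\nu_j\le d\tau_{j-1}$. So every reached $j$, including $j=0$, satisfies
$$\operatorname{tr}\nu_j\le8d\,\tau_j .\tag{2.3}$$

We claim that $J$ is not reached. Suppose it is, and let $\rho$ be the rank of $\mathbf 1[K_L\le E_{J+1}]$. Since $\omega_J\preceq I$,
$$\tau_J\le\rho+\xi^2\operatorname{tr}\nu_J\le\rho+\tau_J/2 .$$
So $\rho\ge\tau_J/2\ge2^{J-4}$. On the other hand, by Lemma 2.1 and the min-max principle, $\rho$ is at most the number of basis vectors with $N\le L$ and $N_P\le2(E_{J+1}+W)/\gamma$. Thus
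$$\rho\le(L+1)^r\,d^{\,2(E_{J+1}+W)/\gamma}=(L+1)^r\,d^{\,4W/\gamma}\,2^{(J+1)/2}.$$
Together these give $J=O(s^3+s\log C_1)$, which is false for large $C_1$.

**Choice of $z$.** By the claim, some reached $j<J$ has $\tau_{j+1}\le2\tau_j$. Let $\Pi=\Pi_{j+1}$. Let $z$ be a random unit eigenvector of $\omega_j/\tau_j$, chosen with probability equal to its eigenvalue. Write $z$ for this vector as an element of $\mathcal S_{m-1}$, and $z'$ for the element of $\mathcal S_m$ with the same coordinates in $\mathcal F_L$. By (2.2) and (2.3),
$$\mathbb E\|(I-\Pi)z'\|^2\le16d\xi^2=\frac{\beta^2}{25},\qquad\mathbb E\sum_i\|\Pi V_iz\|^2\le\frac{4\tau_{j+1}}{\tau_j}+d\xi^2\le9 .$$
For some $z$, both quantities are at most three times these bounds. Then $\|(I-\Pi)z'\|\le\beta/2$.

Finally, $\langle z',z\otimes v\rangle=\langle z,V_0z\rangle\ge1-L/m$. So $\|z\otimes v-z'\|\le\sqrt{2L/m}\le\beta/2$. Since $\Pi(z\otimes e_i)=\Pi V_iz$, the lemma follows. ∎

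### 2.3 Rounding

> **Algorithm 2.3** (Listing stable points).
>
> **Input:** $M,r,\gamma,\zeta$. Set $\beta=\zeta^2/6$ and take $m$ from Lemma 2.2.
>
> For every eigenvalue $E$ of $H$:
> 1. Let $\Pi=\mathbf 1[H\ge E]$. Let $\varrho=\sum_i(I\otimes e_i^T)\Pi(I\otimes e_i)$ be its partial trace, and let $Q=\mathbf 1[\varrho\le27/\beta^2]$.
> 2. For $g\in\mathbb R^d$, let $C(g)$ be the matrix of the map $y\mapsto\Pi(Qy\otimes g)$.
> 3. Repeat $d^{O(m/\beta^4)}$ times. Draw $g\sim\mathcal N(0,I)$ and compute top left and right singular vectors $y',y$ of $C(g)$. Define $x$ by $\langle x,u\rangle=\langle y',C(u)y\rangle$ for all $u$. If $x\neq0$, output $x/\|x\|$.

*Proof of Theorem 1.8.* The partial trace does not depend on the basis, so the algorithm does not need to know $v$. All matrices have dimension at most $d^m$, which gives the running time.

We may assume $\zeta\le1$. Consider $\Pi$ and $z$ from Lemma 2.2. Since $\langle z,\varrho z\rangle\le27$, we have $\|(I-Q)z\|\le\beta$. Hence $\|C(v)\|_{\rm op}\ge1-2\beta$. Moreover,
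$$\sum_iC(e_i)^TC(e_i)=Q\varrho Q\preceq\frac{27}{\beta^2}I,\qquad\sum_iC(e_i)C(e_i)^T=\Pi(Q\otimes I)\Pi\preceq I .$$

Write $g=g_0v+g'$ with $g'\perp v$. By Fact B.2 and Markov's inequality, with probability at least $\frac12$ we have $\|C(g')\|_{\rm op}\le\kappa$, where $\kappa=O(\sqrt{m\log d}/\beta)$. Independently, $g_0\ge2\kappa/\beta$ with probability $d^{-O(m/\beta^4)}$. On both events,
$$g_0\langle x,v\rangle\ge\|C(g)\|_{\rm op}-\kappa\ge g_0(1-2\beta)-2\kappa .$$
So $\langle x,v\rangle\ge1-3\beta$. Also $\|x\|\le1$, because $\|C(u)\|_{\rm op}\le\|u\|$. Thus $x/\|x\|$ is within $\sqrt{6\beta}=\zeta$ of $v$. ∎

### 2.4 Global maxima of symmetric forms are stable

*Proof of Theorem 1.6.* Scale so that $\Lambda=1$. If $\|T\|_{\rm inj}\le\eta$, every unit vector works. Otherwise, since we can run the algorithm on both $T$ and $-T$, assume $\max_xT(x)=\|T\|_{\rm inj}>\eta$.

Let $\tau=100t/\eta$. Obtain $M$ from $T$ by setting to zero the eigenvalues of absolute value above $\tau$. Let $p,p'$ be tensor products of $t$ unit vectors. By Cauchy–Schwarz in an eigenbasis of $T$,
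$$|\langle p,(T-M)p'\rangle|\le\|Tp\|\,\|Tp'\|/\tau\le1/\tau .\tag{2.4}$$

Let $v$ maximize $f(x)=\langle x^{\otimes t},Mx^{\otimes t}\rangle$ on the sphere. Then $\lambda\ge\|T\|_{\rm inj}-1/\tau\ge0.99\eta$. By (1.1), $M^{1,0}=0$ and $h-\Delta\succeq0$.

Let $Z$ be the matrix on $v^\perp$ obtained by contracting $T$ with $2t-2$ copies of $v$. Its Frobenius norm is at most $\|Tv^{\otimes t}\|\le1$. The tensor $T$ is fully symmetric, so (2.4) shows that both $M^{1,1}$ and $M^{2,0}$ are within $1/\tau$ of $Z$ in spectral norm. Hence, up to errors of spectral norm $\eta/50$,
$$h-\Delta\approx\lambda I-(2t-1)Z,\qquad h+\Delta\approx\lambda I-Z .$$

The first relation and $h-\Delta\succeq0$ give $Z\preceq\frac13(\lambda+\eta/50)I$. So $h+\Delta\succeq\frac\eta2I$.

At most $r=25t^2/\eta^2$ eigenvalues of $Z$ exceed $\eta/(5t)$. So at most $r$ eigenvalues of $h-\Delta$ are below $\eta/2$. Let $P$ project onto the remaining eigenvectors of $h-\Delta$. Then $v$ is $(r,\eta/(2\tau))$-stable for $M/\tau$.

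Apply Theorem 1.8 with $\zeta=\eta/(4t)$, and return the list element that maximizes $|T(x)|$. Since $\|T\|_{\rm half}\le1$, the form $T$ is $2t$-Lipschitz on the unit ball. So the output has value at least $\|T\|_{\rm inj}-2/\tau-2t\zeta\ge\|T\|_{\rm inj}-\eta$. ∎

### 2.5 Optimal error for all corruption rates

From now on $t=k/2$, and we scale so that $\sigma=1$. We repeat each call to Theorem 1.6 and keep the best answer, so that all calls succeed with probability $0.999$. The following lemma is proved in Appendix C.

**Lemma 2.4.** *Let $\alpha_0\le\frac12$ and $R=\sqrt{1000d/\alpha_0}$. Draw $n_0\ge Cd^k\alpha_0^{-k-2}$ samples from $\mathcal D$, and let $G_0$ index those within distance $R$ of $\mu^*$. With probability $0.995$, we have $|G_0|\ge(1-\alpha_0)n_0$, and for all unit $u$ and $A$:*

1. *$\mathbb E_{G_0}\langle x-\mu^*,u\rangle^k=O(1)$, and $\mathbb E_{G_0}\langle A,\Phi_j(x)\rangle^2=O(B^j)$ for $j\le t$.*
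2. *$\mathbb E_{G_0}\langle x-\mu^*,u\rangle^j=\mathbb E_{\mathcal D}\langle X-\mu^*,u\rangle^j+O(\alpha_0^{1-j/k})$ for $j=1,2$.*

In the next three lemmas, $G\subseteq[n]$ is an unknown set of at least $\alpha n$ input points, for a known $\alpha\le\frac12$. Its points lie within distance $R\ge\sqrt d$ of $\mu^*$ and satisfy item 1 of Lemma 2.4.

The algorithm does not know the Wick polynomials, so it guesses them. For symmetric tensors $\psi=(\psi_1,\dots,\psi_t)$, put $\psi(a)=\sum_j\langle\psi_j,a^{\otimes j}\rangle$, and define $\Phi_j^\psi$ by
$$e^{\langle a,x\rangle-\psi(a)}=\sum_j\langle\Phi_j^\psi(x),a^{\otimes j}\rangle .$$

**Lemma 2.5.** *In polynomial time we can list $n^t$ tuples $\psi$, one of which is* good *in the following sense. For known bounds $\Lambda=(B/\alpha)^{O(1)}$ and $\Gamma=(R\Lambda)^{O(1)}$, and all $j\le t$,*
$$\|\psi_1-\mu^*\|=O(1/\alpha),\qquad\mathbb E_G\,\Phi_j^\psi(z)\Phi_j^\psi(z)^T\preceq\Lambda I,$$
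*and $\|z_i-\psi_1\|^k,\ \|\Phi_j^\psi(z_i)\|^2\le\Gamma$ for all $i\in G$.*

The proof is in Appendix C. The next lemma is the only place where we use Theorem 1.6. For weights $w$, write $\mathfrak m_w(u)=\mathbb E_w\langle z-\psi_1,u\rangle^k$.

**Lemma 2.6** (Separation oracle). *Let $\psi$ and $w$ be arbitrary, subject to $\mathbb E_w\Phi_j^\psi(\Phi_j^\psi)^T\preceq5\Lambda I$ for $j\le t$. Given a nonzero subspace $V$, we can find in time $n^{O(1)}\exp((\Lambda\log d)^{O(1)})$ a unit $u\in V$ such that $\mathfrak m_w(u')=O(1+\mathfrak m_w(u))$ for all unit $u'\in V$.*

*Proof.* Let $\kappa_l$ be the cumulant tensors of $z-\psi_1$ under $w$. Consider
$$F(a,b)=\mathbb E_w\,e^{\langle a,z\rangle-\psi(a)}e^{\langle b,z\rangle-\psi(b)} .$$
Its constant term is $1$. Its coefficient of bidegree $(i,j)$ is the matrix $\mathbb E_w\Phi_i^\psi(\Phi_j^\psi)^T$. By Cauchy–Schwarz, this matrix has spectral norm at most $5\Lambda$ for $i,j\le t$.

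The coefficients of $\log F$ in these bidegrees are sums of $O(1)$ symmetrized tensor products of such matrices. So they have spectral norm $\Lambda^{O(1)}$. For $i,j\ge1$, the coefficient of bidegree $(i,j)$ in $\log F$ is the $d^i\times d^j$ flattening of $\kappa_{i+j}/(i!\,j!)$. Hence for $2\le l\le k$, the most balanced flattening of $\kappa_l$ has spectral norm $\Lambda^{O(1)}$. This remains true after restricting $\kappa_l$ to $V$, which we now do.

For each $1\le l\le k$ we find a unit $u_l\in V$ with $|\kappa_l(u_l)|\ge\|\kappa_l\|_{\rm inj}-1$.

- For $l\le2$, this is linear algebra.
- For even $l\ge4$, use Theorem 1.6 with $\eta=\Lambda^{-O(1)}$.
- For odd $l\ge3$, apply Theorem 1.6 to the form $x_0\kappa_l(x)$ on $\mathbb R\oplus V$. Its flattening has norm $\Lambda^{O(1)}$. Its injective norm is $c_l\|\kappa_l\|_{\rm inj}$, where $c_l=\max_\theta\sin\theta\cos^l\theta$. Use additive error $c_l$ and normalize the $V$-part of the output.

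Let $u$ be the $u_l$ with the largest $\mathfrak m_w$. The moment-cumulant formulas give
$$|\kappa_l(u_l)|=O(\mathfrak m_w(u_l)^{l/k}),\qquad\mathfrak m_w(u')=O\big(\max_l\|\kappa_l\|_{\rm inj}^{k/l}\big).$$
The lemma follows. ∎

**Lemma 2.7.** *Let $r=\lfloor(2\alpha)^{-k}\rfloor$. Given $\psi$, caps $\bar w\in[0,1]^n$ and a mass $a\ge\alpha/4$, in time $(nR)^{O(1)}\exp((\Lambda\log d)^{O(1)})$ we either fail, or output weights $w$ and a subspace $U$ such that*
$$0\le w\le\bar w,\qquad\sum_iw_i=an,\qquad\dim U<r,\qquad\mathfrak m_w(u)=O(1)\ \text{ for all unit }u\perp U .$$
*We do not fail if $\psi$ is good and $\sum_{i\in G}\bar w_i\ge an\ge|G|/4$.*

*Proof.* If $r>d$, we can take $U=\mathbb R^d$ and any $w$ of the right mass. So assume $r\le d$. Let $\mathcal W$ be the polytope of weights $0\le w\le\bar w$ of total mass $an$ that vanish on the points violating the bounds $\Gamma$ of Lemma 2.5. Consider the following constraints, which are linear in $w$:
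$$\mathbb E_w\langle A,\Phi_j^\psi\rangle^2\le4\Lambda\quad(\|A\|=1,\ j\le t),\qquad\frac1r\sum_{l=1}^r\mathfrak m_w(u_l)\le C'\quad(u_1,\dots,u_r\text{ orthonormal}).$$

Under the hypothesis of the last sentence of the lemma, some $w^*\in\mathcal W$ is supported on $G$. It satisfies $\mathbb E_{w^*}\le4\,\mathbb E_G$ on nonnegative functions. So it obeys the first family of constraints. It obeys the second for a suitable constant $C'$, because
$$\sum_l\langle\mu^*-\psi_1,u_l\rangle^k\le\|\mu^*-\psi_1\|^k=O(r).$$

Start from any $w\in\mathcal W$, and search for a constraint that is violated by at least $1$. For the first family this is an eigenvalue computation. If there is no such violation, choose $u_1,\dots,u_r$ greedily by Lemma 2.6, each in the orthogonal complement of the previous ones. If these vectors give no such violation either, then $\mathfrak m_w(u_l)\le C'+1$ for some $l$. We output $w$ and $U=\mathrm{span}(u_1,\dots,u_{l-1})$. By Lemma 2.6, this output is correct whether or not $\psi$ is good.

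Otherwise, project $w$ onto the intersection of $\mathcal W$ with the violated constraint, and repeat. This moves $w$ by at least $a\sqrt n/\Gamma$. So it decreases $\|w-w^*\|^2$, which starts at most $n$, by at least $a^2n/\Gamma^2$. We fail if a polytope is empty or after more than $\Gamma^2/a^2$ steps. ∎

We finish with the overlap inequality of [CSS24]. For any weights $o_i\ge0$ and vectors $c,c',u$, convexity gives
$$\Big(\sum_io_i\Big)\langle c-c',u\rangle^k\le2^{k-1}\sum_io_i\big(\langle z_i-c,u\rangle^k+\langle z_i-c',u\rangle^k\big).\tag{2.5}$$

*Proof of Theorem 1.3.* Apply Lemma 2.4 to the uncorrupted samples with $\alpha_0=\min(\varepsilon,\delta)/8$. Let $G$ be the set of indices in $G_0$ that were not altered, and let $a=1-\varepsilon-\alpha_0$. Then $|G|\ge an>n/2$, so $G$ satisfies our standing assumptions with $\alpha=\frac12$. In this case $r=1$, so $U=\{0\}$.

Run Lemma 2.7 with $\bar w=\mathbf 1$ for each $\psi$ from Lemma 2.5. The good $\psi$ succeeds. Take any successful run, and let $\hat\mu,\hat\Sigma$ be the mean and covariance under its weights $w$. All directional $k$-th moments of $w$ about $\psi_1$ are $O(1)$. In particular, $\|\hat\mu-\psi_1\|=O(1)$.

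The weights $o_i=w_i\mathbf 1[i\in G]$ have total mass at least $(2a-1)n\ge\frac34\delta n$. So (2.5) gives $\|\psi_1-\mu^*\|=O(\delta^{-1/k})$. For $\varepsilon>\frac14$ this proves the bound on the mean. The bound on the covariance also holds in that range, because both covariances have norm $O(1)$.

Let $\varepsilon\le\frac14$. Now $w$ has $k$-th moments $O(1)$ about $\mu^*$ as well. It is within statistical distance $O(\varepsilon)$ of the uniform distribution on $\{x_i^*:i\in G_0\}$. By Hölder's inequality and item 2 of Lemma 2.4, for unit $u$ and $j=1,2$,
$$\mathbb E_w\langle z-\mu^*,u\rangle^j=\mathbb E_{\mathcal D}\langle X-\mu^*,u\rangle^j+O(\varepsilon^{1-j/k}).$$
The case $j=1$ bounds the error of $\hat\mu$. The two cases together bound the error of $\hat\Sigma$. ∎

### 2.6 Application: List-Decodable Mean Estimation

*Proof of Theorem 1.5.* Apply Lemma 2.4 to the inliers with $\alpha_0=\frac12$, and let $G=G_0$. Then $\alpha n/2\le|G|\le\alpha n$. We use Lemmas 2.5 to 2.7 with $\alpha/2$ in place of $\alpha$, and with $a=\alpha/4$.

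For each $\psi$, start with $\bar w=\mathbf 1$. Call Lemma 2.7 and subtract its output from $\bar w$, until it fails. There are at most $1/a$ successful calls. Let $U_\psi$ be the sum of their subspaces, so $\dim U_\psi=\alpha^{-O(1)}$.

For the good $\psi$, failure means that less than $an$ weight remains on $G$. So the extracted weights put mass at least $an$ on $G$. Use their restriction to $G$ as $o$ in (2.5). For unit $u\perp U_\psi$, this gives $a\langle\mu^*-\psi_1,u\rangle^k=O(1)$.

Hence $\mu^*$ is within $O(\alpha^{-1/k})$ of the ball of radius $O(1/\alpha)$ around $\psi_1$ in $\psi_1+U_\psi$. Let $\mathcal L$ be the union over all $\psi$ of $1$-nets of these balls. It has size $n^t\exp(\alpha^{-O(1)})$, and it contains a point $y^*$ within $O(\alpha^{-1/k})$ of $\mu^*$.

We prune $\mathcal L$ as in [DKS18]. Let $\rho=C''\alpha^{-1/k}$. Call $y\in\mathcal L$ *plausible* if there are weights $w^y\in[0,1]^n$ of mass $an$ with the following property. For every unit vector $u$ parallel to a difference of two points of $\mathcal L$, the points with $|\langle z_i-y,u\rangle|>\rho$ have weight at most $a^2n/10$. This is a linear program. By Markov's inequality on $G$, the point $y^*$ is plausible for large $C''$.

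If two plausible points $y,y'$ are more than $2\rho$ apart, then $\sum_i\min(w_i^y,w_i^{y'})\le a^2n/5$. If there were $L=\lceil2/a\rceil$ plausible points at such pairwise distances, inclusion-exclusion would give
$$1\ge La-\binom L2\frac{a^2}5>1 .$$
So a maximal $2\rho$-separated set of plausible points has size $O(1/\alpha)$. It contains a point within $2\rho$ of $y^*$, and we output it. ∎

## A Lower Bounds

*Proof of Lemma 1.4.* We recall the example of [CSS24]. Let $\mathcal D_1$ be the point mass at $0$. Let $\mathcal D_2$ put mass $2\varepsilon$ at $(2\varepsilon\delta)^{-1/k}$ and the rest at $0$. Its mean is $(2\varepsilon)^{1-1/k}\delta^{-1/k}$, and its $k$-th central moment is $(2\varepsilon)^{k-1}+\delta^{k-1}\le1$. In one dimension, the second condition of Definition 1.2 follows from the first with $B=O(1)$. Both distributions are at statistical distance $\varepsilon$ from their average. ∎

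*Proof of Lemma 1.9.* We use the Reed–Muller design that also appears in [KM24]. Index the coordinates by $\mathbb F_4^s$, so $d=4^s$. Let $X_a=(-1)^{\operatorname{Tr}q(a)}$, where $q$ is a uniformly random polynomial of degree at most $2$ and $\operatorname{Tr}:\mathbb F_4\to\mathbb F_2$ is the trace.

Every such $q$ sums to zero over an affine line. In any other nonempty set of at most four points, some product of two affine functions is nonzero at exactly one point. So a product of one to four distinct coordinates has expectation $1$ if they form a line, and $0$ otherwise.

Each pair of points lies on exactly one line. So for unit $u$, the AM-GM inequality gives
$$\mathbb E\langle X,u\rangle^4=3-2\sum_au_a^4+24\sum_{\text{lines }\ell}\prod_{a\in\ell}u_a\le5-4\sum_au_a^4\le5-\frac4d .$$
Equality holds at $u=X/\sqrt d$ for every $q$. The $4^{\binom s2}$ multilinear quadratic forms $q$ give distinct Boolean quadratic functions. Any two of these differ on at least a quarter of the points, so the corresponding vectors $u$ are at distance at least $1$.

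Finally, the flattening of the line tensor has at most two ones in each row. So $\mathrm{Var}(X^TAX)\le4\|A\|^2$ for symmetric $A$, and we may take $B=1$. ∎

## B Useful Facts

**Fact B.1.** *For $0<y_0<y_1\le1$ and $\xi\in(0,\frac12)$, there is an even polynomial $p:[-1,1]\to[0,1]$ of degree $O(\log(1/\xi)/(y_1-y_0))$ with $p\ge\frac12$ for $|y|\le y_0$ and $p\le\xi$ for $y_1\le|y|\le1$.*

*Proof.* Consider the even piecewise linear function that equals $\frac45$ for $|y|\le y_0$ and $\frac15$ for $|y|\ge y_1$. Jackson's theorem approximates it to within $\frac1{10}$ by a polynomial of degree $O(1/(y_1-y_0))$. Take the even part, and compose it with $x\mapsto\Pr[\mathrm{Bin}(N,x)>N/2]$ for an odd $N=O(\log(1/\xi))$. ∎

**Fact B.2** ([Tro15, Theorem 4.1.1]). *Let $C_i$ be $d_1\times d_2$ matrices with $\sum_iC_iC_i^T\preceq\kappa^2I$ and $\sum_iC_i^TC_i\preceq\kappa^2I$. For independent standard Gaussians $g_i$, we have $\mathbb E\|\sum_ig_iC_i\|_{\rm op}\le\kappa\sqrt{2\ln(d_1+d_2)}$.*

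**Poincaré inequalities.** Suppose $\mathrm{Var}\,p\le B\sigma^2\,\mathbb E\|\nabla p\|^2$ for all polynomials $p$ of degree at most $k/2$. The generating function shows that $\mathbb E\Phi_j=0$ for $j\ge1$. It also shows that $\partial_i\langle A,\Phi_j\rangle=\langle A_i,\Phi_{j-1}\rangle$, where $A_i$ is the $i$-th slice of $A$. Induction on $j$ gives the second condition of Definition 1.2.

We also need a crude list decoder for bounded covariance. It is the subspace filter of [DKK+21].

**Fact B.3.** *Let $y_1,\dots,y_n$ be vectors. Suppose an unknown set $G$ of at least $\alpha n$ of them has $\mathbb E_G(y-y^*)(y-y^*)^T\preceq\rho^2I$. Given $\alpha$ and $\rho$, we can list in polynomial time $n$ vectors, one of which is within $O(\rho/\alpha)$ of $y^*$.*

*Proof.* Let $\rho=1$ and $r=\lceil8/\alpha^2\rceil$. Start with weights $1/n$, and let $c,\Sigma$ be the mean and covariance under the normalized current weights. We maintain that $G$ has lost at most $\alpha/2$ times the total weight removed. So $G$ keeps at least half its weight. Its weighted second moment about $y^*$ is then at most $2I$, and its weighted mean $c_G$ satisfies $(c_G-c)(c_G-c)^T\preceq\frac2\alpha\Sigma$.

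Suppose $\Sigma$ has $r$ eigenvalues $\lambda_l\ge8/\alpha$, with eigenvectors $u_l$. Give point $i$ the score $s_i=\sum_l\langle y_i-c,u_l\rangle^2/\lambda_l$. The average score is $r$. On $G$ the average is at most $r\alpha/4+2/\alpha\le r\alpha/2$. Multiply each weight by $1-s_i/s_{\max}$, where $s_{\max}$ is the largest score of a point with positive weight. This preserves the invariant and removes at least one point.

When the process stops, let $\Pi$ project onto the fewer than $r$ eigenvectors with eigenvalue at least $8/\alpha$. Then $\|(I-\Pi)(c-y^*)\|=O(1/\alpha)$. Also, some $i\in G$ has $\|\Pi(y_i-y^*)\|\le\sqrt r$. Output $\Pi y_i+(I-\Pi)c$ for all $i$. ∎

## C Missing Proofs

*Proof of Lemma 2.4.* We have $\mathbb E\|X-\mu^*\|^2\le d$. So a sample is discarded with probability at most $\alpha_0/1000$. By Markov's inequality, $|G_0|\ge(1-\alpha_0)n_0$ with probability $0.999$.

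Let $\chi(x)$ be the indicator of $\|x-\mu^*\|\le R$. The cumulant tensors of order $2\le j\le k$ have entries $O(1)$, and hence Frobenius norm $O(R^j)$. So the statistics $\chi(x)(x-\mu^*)^{\otimes j}$ for $j\le k$, and $\chi(x)\Phi_j(x)^{\otimes2}$ for $j\le t$, have norm $O(R^k)$.

By Chebyshev's inequality, with probability $0.999$ all their sample averages are within $\alpha_0$ of their expectations in Frobenius norm. Item 1 follows because truncation only decreases the expectation of a nonnegative function. Item 2 follows because, by Hölder's inequality, truncation changes the $j$-th directional moment by at most $\alpha_0^{1-j/k}$. ∎

*Proof of Lemma 2.5.* Let $\psi_j^*$ be the $j$-th cumulant tensor of $\mathcal D$ divided by $j!$. Then $\psi_1^*=\mu^*$, and $\Phi_j=\Phi_j^{\psi^*}$ for $j\le t$. Let $\phi_l$ be the coefficient tensors of $e^{\psi^*(a)-\psi(a)}$. Multiplying generating functions gives
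$$\Phi_j^\psi=\sum_{i=0}^j\mathrm{Sym}(\Phi_i\otimes\phi_{j-i}).$$

Suppose $\|\psi_i-\psi_i^*\|\le(B/\alpha)^{O(1)}$ for all $i\le j$. Then $\|\phi_l\|\le(B/\alpha)^{O(1)}$ for $l\le j$. Item 1 of Lemma 2.4 therefore gives
$$\mathbb E_G\,\Phi_j^\psi(\Phi_j^\psi)^T\preceq(B/\alpha)^{O(1)}I .\tag{C.1}$$
Since $\|\Phi_i(z)\|=O(R^i)$ on $G$, the same expansion gives the pointwise bounds $\Gamma$.

We construct the tuples one entry at a time. Fact B.3 applied to the points $z_i$ lists $n$ choices of $\psi_1$, one of which is within $O(1/\alpha)$ of $\mu^*$.

Suppose $\psi_1,\dots,\psi_{j-1}$ are accurate in the sense above. We can write $\Phi_j^\psi(x)=y(x)-\psi_j$, where $y$ depends only on these earlier entries. By (C.1) with $\psi_j=\psi_j^*$, the points $y(z_i)$ for $i\in G$ have second moment at most $(B/\alpha)^{O(1)}I$ about $\psi_j^*$. So Fact B.3 lists $n$ choices of $\psi_j$, one of which is accurate. Branching over all choices gives $n^t$ tuples, one of which is good. ∎
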